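# Reachability is decidable and covering is undecidable for conflict-free time Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a time Petri net, a transition that stays enabled must fire within a prescribed closed interval of time. We consider such nets with unit arc weights, one clock per transition and atomic firing, when the underlying net is conflict-free and possibly unbounded. We show that the reachability problem is decidable, and Ackermann-complete, whereas the covering problem is undecidable. Undecidability needs only one place that lies on a circuit and has more than one input transition. Without such places, covering is Ackermann-complete as well.

*Keywords:* Concurrency, conflict-free Petri nets, time Petri nets, decidability

## 1. Introduction

Absence of conflict makes untimed Petri nets comparatively easy to analyse. Conflict-free nets have semilinear reachability sets [13] and an NP-complete reachability problem [10]. For 1-bounded ones, Esparza [8], extending work of Yen [21], solved the covering problem in polynomial time by Linear Programming. One motivation was the verification of self-timed circuits. When the components of such a system have known delay bounds, the relevant markings are those that can occur under these bounds. This leads to the time Petri nets of Merlin and Farber [18].

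Bounded time Petri nets can be analysed by enumeration [5], but unbounded ones simulate counter machines [12]. The classical simulation tests a place for zero by a race, in which a fast transition disables a slow one. Akshay, Genest and Hélouët [1] regain decidability by confining urgency to the bounded part of a net. Akshay, Hélouët and Phawade [2] decide firability and termination for free-choice nets under a semantics with multiple enabling. To our knowledge, neither reachability nor covering has been settled for conflict-free nets, where no transition can disable another.

We settle both problems, for the semantics given in Section 2.

- Reachability for conflict-free time Petri nets is decidable and Ackermann-complete (Theorems 3.5 and 4.6). There is no boundedness assumption and no restriction on urgency.
- Covering is undecidable (Theorem 5.3). It is undecidable even whether a place that never holds more than four tokens can hold four.
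- The undecidability proof uses a single place that lies on a circuit and has several input transitions. For nets with no such place, covering is Ackermann-complete and the exact bound of every place is computable (Theorems 3.5 and 4.6).

In [8], reachability is solved as an instance of covering. In general nets, covering is reduced to reachability by adding transitions that discard tokens. Those transitions create conflicts, and our results show that no effective reduction can stay within the timed conflict-free class.

The decision procedure develops an idea from the analysis of time separations [11,17]: keep the events on some critical paths late, and make all others early. The lower bounds use counting equations familiar from timed event graphs [3], and the zero test by a complementary counter [6,16]. Their new ingredient is a way to make a family of independent circuits choose exactly one of its members in every round (Lemma 4.4).

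## 2. Definitions

A *Petri net* $(P,T,\phi,\mu_0)$ has places $P$, transitions $T$, a flow function $\phi$ with values in $\{0,1\}$, and an initial marking $\mu_0$. We write ${}^\bullet x$ and $x^\bullet$ for the inputs and outputs of a node $x$. Following [8], the net is *conflict-free* if every place satisfies $|p^\bullet|\le 1$ or $p^\bullet\subseteq{}^\bullet p$. It is *choice-free* if every place satisfies $|p^\bullet|\le 1$. A place is *cyclic* if it lies on a directed circuit, and it is a *merge place* if $|{}^\bullet p|\ge2$.

A *time Petri net* assigns to each transition $t$ an interval $[l_t,u_t]$, where $l_t\ge0$ is rational and $u_t\ge l_t$ is rational or $\infty$. Each enabled transition has a real-valued clock. The clock is set to $0$ initially, when the transition passes from disabled to enabled, and when it fires. An enabled transition $t$ may fire if its clock is at least $l_t$. Time may pass as long as no clock exceeds its upper bound. Firing is instantaneous and atomic [4]. A transition without input places is always enabled.

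A *run* is a finite sequence of firings and delays from the initial state. It may end between two firings of the same instant. Given a marking $\mu$, the *reachability problem* asks for a run ending in $\mu$, and the *covering problem* asks for a run ending in some $\mu'\ge\mu$.

A place with $p^\bullet\subseteq{}^\bullet p$ and several output transitions can be replaced by one copy for each $t\in p^\bullet$. The copy has a self-loop on $t$ and is fed by ${}^\bullet p\setminus p^\bullet$. Every copy always holds as many tokens as $p$, so the runs are unchanged. Hence **we work with choice-free nets from now on**. For these, the atomic semantics agrees with the intermediate semantics of [4].

Let $(t,k)$ denote the $k$th firing of $t$. It *starts* as soon as $t$ has fired $k-1$ times and every input place of $t$ has received $k$ tokens, initial tokens included. No other transition can remove these tokens. Therefore a firing sequence with nondecreasing times in $[0,\theta]$ is a run of duration $\theta$ iff

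- every firing $(t,k)$ in it occurs between $l_t$ and $u_t$ after its start, and
- every $(t,k)$ that has started but not occurred started no earlier than $\theta-u_t$.

A *vector addition system* (VAS) consists of a finite set $\Sigma$ of actions, an integer matrix $C$ with one column per action, and an initial vector $v_0\ge0$. A word over $\Sigma$ is *executable* if $v_0+C\cdot X\ge0$ for the Parikh vector $X$ of each of its prefixes. A VASS is a VAS with a finite control. Ackermann-completeness is understood with respect to primitive recursive reductions. We use the following known results.

**Theorem 2.1.**

(1) *Reachability for VASS is Ackermann-complete* [7,14,15].

(2) *Given a labelled VASS, possibly with silent moves, and a final configuration, one can compute a finite automaton for the set of scattered subwords of the accepted words* [9].

Hardness in (1) holds already for reaching the zero vector in a VAS. It suffices to subdivide self-loops, represent the control states by components, and let a last action subtract the target configuration.

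## 3. The reachability problem is reducible to the untimed one

After scaling, all finite endpoints of intervals are integers. The conditions for being a run are then non-strict integer bounds on differences of times, so they survive rounding all times down. In this section we therefore view runs as sequences of firings and unit delays, as in [20].

A VASS can enforce lower bounds on delays. Upper bounds are harder, because a transition may remain idle only if an input place is empty. We show that a bounded number of such zero tests is enough. The set $H$ below consists of the transitions whose lateness is currently being accounted for.

**Definition 3.1.** A *guided run* is a sequence of states $(\mu,\nu,H)$, where $\mu$ is a marking, $\nu:T\to\mathbb N$ and $H\subseteq T$. It begins in $(\mu_0,0,T)$, ends with $H=T$, and uses the following moves.

- *Fire* an enabled transition $t$ with $\nu(t)\ge l_t$, and set $\nu(t)=0$.
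- *Tick*: choose a set $W\supseteq H$ of enabled transitions and increment $\nu$ on $W$. This requires $\nu(t)<u_t$ for all $t\in H$.
- *Release* some transitions from $H$.
- *Hold* a set $D$, that is, add it to $H$. Every $t\in D$ must have an empty input place $p$, its *witness*, with ${}^\bullet p\subseteq H\cup D$.

Time is the number of ticks.

**Lemma 3.2.** *The last marking of a guided run is reachable.*

**Proof.** Let the guided run have Parikh vector $X$ and duration $\theta$. For $1\le k\le X(t)+1$, let $r(t,k)$ be the last time at which $t\in H$ and $t$ has fired exactly $k-1$ times. Put $r(t,k)=0$ if there is no such time. In particular, $r(t,X(t)+1)=\theta$.

Construct a new timed sequence as follows. Each $(t,k)$ with $k\le X(t)$ occurs at time
$$\max\{s(t,k)+l_t,\ r(t,k)\},$$
where $s(t,k)$ is its start in the new sequence. Nothing else fires.

By induction along the guided run, each of these firings occurs, and no later than it did there. Indeed, the firings that started it are no later by the induction hypothesis, the guided run waited at least $l_t$ after them, and $r(t,k)$ is at most its old time. So the new sequence reaches the same marking by time $\theta$.

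To see that it is a run of duration $\theta$, it suffices to prove
$$s(t,k)\ge r(t,k)-u_t \tag{1}$$
whenever $(t,k)$ starts. Assume $r(t,k)>0$. Consider the last maximal stretch of the guided run in which $t\in H$ and $t$ has fired $k-1$ times, and let it begin at time $r_0$. Every tick in the stretch increments $\nu(t)$ and requires $\nu(t)<u_t$. Hence $r(t,k)-r_0\le u_t$. It remains to show $s(t,k)\ge r_0$. The stretch can begin in three ways.

*Case 1: It begins in the initial state.* Then $r_0=0$.

*Case 2: It begins with the firing $(t,k-1)$.* Then $r(t,k-1)=r_0$, so $(t,k-1)$ does not occur before $r_0$ in the new sequence.

*Case 3: It begins with a hold.* Let $p$ be the witness of $t$, and let $n_{t'}$ be the number of firings of $t'$ up to that move. Then
$$\mu_0(p)+\sum_{t'\in{}^\bullet p}n_{t'}=k-1.$$
So $(t,k)$ can start only after some $(t',n_{t'}+1)$ with $t'\in{}^\bullet p$. All these transitions belong to $H$ after the hold, whence $r(t',n_{t'}+1)\ge r_0$.

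This proves (1). □

Fix a number $K$. A run is *$K$-light* if its last marking puts at most $K$ tokens on each simple circuit. For every cyclic place $p$, fix a simple circuit through $p$, and let $t_p$ be the transition preceding $p$ on it.

**Lemma 3.3.** *During a $K$-light run, a cyclic place $p$ never holds more than $K$ tokens, and every transition in ${}^\bullet p\setminus\{t_p\}$ fires at most $K$ times.*

**Proof.** By choice-freeness, a transition that takes tokens from the chosen circuit lies on it and takes exactly one. It also marks the next place of the circuit. So the number of tokens on the circuit never decreases. Each firing of a transition in ${}^\bullet p\setminus\{t_p\}$ increases it. □

Call a transition *young* while it has fired at most $K$ times, and *old* afterwards. A hold is *expensive* if it uses a non-cyclic witness for an old transition.

**Lemma 3.4.** *The last marking of a $K$-light run is the last marking of a guided run with the same firing sequence and at most $L=(|T|+1)2^{|T|}$ expensive holds.*

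**Proof.** Let $\sigma_0,\dots,\sigma_m$ be the states of the run. In each state, choose an empty input place for every disabled transition $t$, and say that $t$ *leads to* the input transitions of this place.

Put $H_m=T$. For $i=m,\dots,0$, let $H_i^*$ be the closure of $H_i$ under the relation "leads to" at $\sigma_i$, and let $H_{i-1}$ consist of the members of $H_i^*$ enabled at $\sigma_i$.

The guided run first releases $T\setminus H_{-1}$. At $\sigma_i$ it holds $H_i^*\setminus H_{i-1}$, with the chosen places as witnesses, and then releases $H_i^*\setminus H_i$. If $i<m$, it next copies the move to $\sigma_{i+1}$. For a unit delay, $W$ is the set of all enabled transitions. This tick is allowed: the members of $H_i$ are enabled at $\sigma_{i+1}$, hence at $\sigma_i$, and the original run respects their upper bounds.

We count the expensive holds. The run splits into at most $|T|+1$ phases, in each of which the set $O$ of old transitions is constant. Let $T_1,\dots,T_h$ be the transition sets of the strongly connected components, numbered so that paths never lead to a smaller index. Within a phase we have:

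(a) A young transition leads only to young ones, since its empty place has received at most $K$ tokens.

(b) An old transition whose chosen place $p$ is cyclic leads to at most one old transition, namely $t_p$, which lies in its own component. This follows from Lemma 3.3.

(c) A transition whose chosen place is not cyclic leads only to components of smaller index.

Let $j$ be the largest index such that $T_j$ contains an old, disabled member of $H_i^*$ with a non-cyclic chosen place. Put $j=0$ if there is none, that is, if the hold at $\sigma_i$ is not expensive.

Consider a component $T_{j'}$ with $j'\ge j$. By (a)–(c), the set $H_i^*\cap O\cap T_{j'}$ is covered by non-branching chains of the relation "leads to", one from each member of $H_i\cap O\cap T_{j'}$. A chain contains at most one enabled transition. For $j'=j$, at least one chain contains none.

Therefore the vector
$$\bigl(|H_i\cap O\cap T_h|,\dots,|H_i\cap O\cap T_1|\bigr)$$
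does not increase lexicographically when $H_i$ is replaced by $H_{i-1}$, and it decreases if the hold is expensive. It has at most $\prod_j(|T_j|+1)\le2^{|T|}$ values. □

**Theorem 3.5.**

(1) *The reachability problem for conflict-free time Petri nets is reducible in elementary time to reachability for VASS.*

(2) *For conflict-free time Petri nets without cyclic merge places, the same holds for the covering problem, and the supremum of the number of tokens of each place is computable.*

**Proof.** Given $K$, we simulate guided runs by a VASS. Its control stores:

- the set $H$;
- the values of $\nu$, truncated at the largest finite endpoint;
- the number of firings of each transition, truncated at $K+1$;
- the contents of the cyclic places, which are not allowed to exceed $K$.

Each non-cyclic place has $L+1$ counters. One of them, recorded in the control, is *current* and holds the contents of the place.

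Firings and ticks only test places for nonemptiness, which a VASS can do. The control knows whether a cyclic place is empty. It also knows whether an input place of a young transition is empty, since the truncated numbers of firings determine this. When any other witness is used, its current counter is abandoned for good and a fresh one becomes current.

At the end we require all counters to be zero, which verifies these tests. By Lemmas 3.2–3.4, the simulation produces only reachable markings, and it produces the last marking of every $K$-light run.

For (1), let $K$ be the total number of tokens of the target $\mu$. Every run ending in $\mu$ is $K$-light. After the simulation, compare the cyclic places with $\mu$ and subtract $\mu$ from the current counters.

For (2), the number of tokens on each simple circuit is constant. So every run is $K$-light when $K$ is the total number of tokens of $\mu_0$. For covering, allow surplus tokens to be discarded after the simulation. For the supremum of a place, discard all tokens after the simulation, emit one letter for each token of that place, and apply Theorem 2.1(2). □

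## 4. Delays can simulate conflicts

We now consider runs of duration $N+1$, with $N\in\mathbb N$. Firing times are arbitrary reals. A run is *integral* if they are all integers.

For an integer $n\le N$, let $t[n]$ be the number of firings of $t$ strictly before time $n+1$. Thus $t[n]=0$ for $n<0$. For $0\le n\le N$, let $p[n]$ be the number of tokens that $p$ has received before time $n+1$, initial tokens included.

**Lemma 4.1.** *Let $0\le n<N$, and let $m$ be the minimum of $t[n]+1$ and the numbers $p[n]$, $p\in{}^\bullet t$. If $u_t\le1$, then $t[n+1]\ge m$. If $t$ has interval $[1,1]$, then $t[0]=0$ and $t[n+1]=m$.*

**Proof.** Exactly $m$ firings of $t$ start before time $n+1$. If $u_t\le1$, they all occur before $n+2$. If $l_t=1$, no other firing does, and none occurs before time $1$. □

A *margin* is an expression
$$E[n]=\sum_{t}c_t\,t[n]-f(n),$$
where $c_t\in\mathbb N$, $f:\mathbb N\to\mathbb Z$, and $f(n+16)-f(n)$ is constant. Given margins $E_0,\dots,E_J$, a run is *accepting* if $16$ divides $N$, all margins are nonnegative for $0\le n\le N$, and $E_0[N]=0$.

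**Lemma 4.2.** *Given a choice-free time Petri net $\mathscr N$ and margins $E_0,\dots,E_J$, one can extend $\mathscr N$ to a choice-free net with a place $p^*$, adding no cyclic merge place and no infinite interval, such that:*

(1) *$p^*$ never holds more than four tokens.*

(2) *If $p^*$ can hold four tokens, then $\mathscr N$ has an accepting run.*

(3) *If $\mathscr N$ has an integral accepting run, then $p^*$ can hold four tokens.*

**Proof.** We let a transition send several tokens to a place. Each token is passed through a private *relay*, consisting of a place and a transition with interval $[0,0]$.

Choose an integer $R\ge1$ such that all functions $h_j(n)=R(n+1)-f_j(n)$ are nonnegative and nondecreasing. Add the following nodes.

- A circuit of transitions $\kappa_1,\dots,\kappa_{16}$ with intervals $[1,1]$ and one token, so that $\kappa_i$ fires at times $i,i+16,\dots$
- For each $j$, a place $p_j$ with $h_j(0)$ initial tokens. It receives $h_j(i)-h_j(i-1)$ tokens from $\kappa_i$. From each transition of $\mathscr N$ it receives as many tokens as the coefficient of that transition in $E_j$. Thus
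$$p_j[n]=R(n+1)+E_j[n]. \tag{2}$$
- Transitions $w$ and $w'$ with interval $[1/R,1/R]$. The input places of $w$ are $p_0,\dots,p_J$, and $w'$ has none.
- A place $p^*$ with two initial tokens, which receives two tokens from $w$ and one from $\kappa_1$.
- A place $q$ that is initialised and fed like $p_0$, and receives in addition one token from $w'$ and one from $\kappa_1$.
- A transition with interval $[0,0]$ and input places $p^*$ and $q$.

No arc leads back into $\mathscr N$, and the only new circuit is that of the $\kappa_i$.

At time $0$, the place $p^*$ holds at most two tokens. Consider a run ending at time $\theta>0$. Write $x(\theta)$ for the number of firings of a transition $x$, or of tokens received by a place $x$, in the whole run. Write $x(\theta^-)$ for the same number strictly before $\theta$.

At least $\min\{p^*(\theta^-),q(\theta^-)\}$ tokens have left $p^*$. So $p^*$ holds at most the larger of $p^*(\theta)-p^*(\theta^-)$ and $p^*(\theta)-q(\theta^-)$. The former is at most $3$. The latter is at most
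$$2+\bigl(w(\theta)-w'(\theta^-)\bigr)+\bigl(\kappa_1(\theta)-\kappa_1(\theta^-)\bigr)+\bigl(w(\theta)-p_0(\theta^-)\bigr). \tag{3}$$

We have $w(\theta)\le R\theta$ and $w'(\theta^-)=\lceil R\theta\rceil-1$. So the first bracket is at most $1$, with equality only if $w(\theta)=R\theta$. The second is at most $1$, with equality only if $\theta=N+1$ for a multiple $N$ of $16$. The third is at most $0$, because $w$ has positive delay. This proves (1).

If $p^*$ holds four tokens, all three bounds are attained. Then $w$ has fired at every positive multiple of $1/R$ up to $N+1$. For $n\le N$, its firing number $R(n+1)$ started before time $n+1$, so $E_j[n]\ge0$ by equation (2). The third bracket gives $E_0[N]=0$. This proves (2).

In an integral accepting run, all tokens counted by $p_j[n]$ have arrived by time $n$. By equation (2), $w$ fires at every positive multiple of $1/R$ up to $N+1$. At time $N+1$, fire only $w$, $\kappa_1$ and their relays to $p^*$. Then $p^*(\theta)-q(\theta^-)=4$, which proves (3). □

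The coefficients of a margin are nonnegative. Thus we can demand at every moment that transitions be early enough, but only once, at the end, that they be late enough. The next construction propagates this last demand backwards through the run.

A *cell* is a circuit of three transitions $a\to b'\to b\to a$, with intervals $[1,1]$, $[0,1]$ and $[0,1]$ respectively. It has two tokens, both on the place from $b$ to $a$. The transition $a$ may have one further input place $g$, the *gate*. Put
$$\alpha[n]=n-a[n],\qquad \beta[n]=a[n]-b[n].$$
The cell *stalls at $n$* if $a[n+1]=a[n]$. So $\alpha[n]$ counts the stalls before $n$.

**Lemma 4.3.** *In a cell, for $0\le n<N$,*
$$a[n+1]=\min\{a[n]+1,\ b[n]+2,\ g[n]\}, \tag{4}$$
*where the last term is omitted if there is no gate. For $0\le n\le N$,*
$$a[n-2]\le b[n]\le a[n]. \tag{5}$$
*A cell without a gate stalls at $n$ iff $\beta[n]=2$. In that case it does not stall at $n-1$, and $\beta[n-1]\ge1$.*

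**Proof.** Equation (4) is Lemma 4.1. Since $a[n]$ grows by at most one per step, the same lemma gives by induction first $b'[n]\ge a[n-1]$ and then $b[n]\ge a[n-2]$. Clearly $b[n]\le a[n]$.

The criterion for stalling follows from (4). If $\beta[n]=2$, then (5) forces $a[n]=a[n-1]+1$. Hence $b[n-1]\le b[n]=a[n-1]-1$. □

*Round $r$* consists of the indices $4r,\dots,4r+3$. Put $A(n)=\lfloor(n+1)/4\rfloor$, and let $B(n)$ take the values $0,1,2,0$ in each round.

In the integral runs that we construct, $b'$ and $b$ normally have delay $0$. To *brake* a cell in round $r$ is to give delay $1$, in both $b'$ and $b$, to the token that $a$ produces at time $4r+1$. If no gate interferes, this token and the next one return at time $4r+3$. Then $\beta[n]=B(n)$ throughout the round, and the only stall of the round is at $4r+2$.

Let $\Sigma$ be a finite set. For each $e\in\Sigma$, take a cell without a gate, indexed by $e$. Add a transition $d_e$ with interval $[1,1]$, whose only input place has one initial token and is fed by $a_e$. Put $\gamma_e[n]=n-d_e[n]$. Lemma 4.1 gives $d_e[n+1]=a_e[n]+1$, so
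$$\gamma_e[0]=0,\qquad \gamma_e[n+1]=\alpha_e[n].$$
We call this net the *selector* for $\Sigma$.

A run with $N=4m$ *spells* the word $e_0\cdots e_{m-1}$ if the following hold:

- In each round $r<m$, the only stall in the selector is that of cell $e_r$ at $4r+2$.
- In that round, $\beta_{e_r}[n]=B(n)$, and all other $\beta_e[n]$ are $0$.
- All $\beta_e[N]$ are $0$.

Every word is spelled by an integral run, obtained by braking cell $e_r$ in round $r$. Consider the margins
$$S[n]=A(n)-\sum_e\alpha_e[n],\qquad S'[n]=S[n]+B(n)-\sum_e\beta_e[n],\qquad S''[n]=\lfloor n/4\rfloor-\sum_e\gamma_e[n].$$
Their variable parts are $\sum_e a_e[n]$, $\sum_e b_e[n]$ and $\sum_e d_e[n]$. All three vanish on $[0,N]$ in a run that spells a word.

**Lemma 4.4.** *Suppose that $4$ divides $N$, that $S$ and $S'$ are nonnegative on $[0,N]$, and that $S[N]=0$. Then the run spells a word.*

**Proof.** From $S'[N]\ge0$ we get $\beta_e[N]=0$ for all $e$. We show by downward induction that $S[n]=0$ and that the stalls and the values $\beta_e[n]$ are as required.

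Let $S[n+1]=0$, and suppose that $j$ cells stall at $n$. Each of them has $\beta_e[n]=2$.

*Case 1: $n\equiv2\pmod 4$.* Then $S[n]=j-1$, so $j\ge1$. Also
$$0\le S'[n]\le(j-1)+2-2j=1-j.$$
Hence $j=1$ and $S[n]=0$, and all other cells have $\beta_e[n]=0$.

*Case 2: $n\equiv1\pmod4$.* Then $S[n]=j$. By Lemma 4.3, the cell that stalls at $n+1$ does not stall at $n$ and has $\beta_e[n]\ge1$. Therefore
$$0\le S'[n]\le j+1-(2j+1)=-j.$$
Hence $j=0$. That cell has $\beta_e[n]=1$, and all others have $\beta_e[n]=0$.

*Case 3: $n\equiv0$ or $3\pmod4$.* Then $S[n]=j$ and $0\le S'[n]\le j-2j$. Hence $j=0$, and all $\beta_e[n]$ vanish. □

This removes the restriction on signs. A *signed margin* is defined like a margin, except that the transitions $a_e,b_e,d_e$ of the selector may have arbitrary integer coefficients.

Let $\mathscr N$ be a choice-free net containing a selector, with no further arcs into the selector. Let signed margins be given, some of them declared *final*. A run is *good* if $16$ divides $N$, the run spells a word, all the signed margins are nonnegative on $[0,N]$, and the final ones vanish at $N$.

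**Corollary 4.5.** *One can compute margins whose accepting runs are exactly the good runs.*

**Proof.** Turn each signed margin into a margin by adding a large multiple of $S+S'+S''$. Take these margins together with $S$ and $S'$. Let $E_0$ be the sum of $S$ and the modified final margins.

In an accepting run, every summand of $E_0$ vanishes at $N$. By Lemma 4.4 the run spells a word, so the added multiples vanish on $[0,N]$, and the run is good. The converse is immediate. □

**Theorem 4.6.** *Reachability for conflict-free time Petri nets is Ackermann-complete. For conflict-free time Petri nets without cyclic merge places, both reachability and covering are Ackermann-complete.*

**Proof.** The upper bounds follow from Theorems 2.1 and 3.5.

For hardness, take a VAS $(\Sigma,C,v_0)$. Add an idle action with zero column, so that words can be padded to a length divisible by $4$. Let $\mathscr N$ be the selector for $\Sigma$. As signed margins take the components of
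$$v_0+C\cdot\alpha[n],\qquad\text{where }\alpha[n]=(\alpha_e[n])_{e\in\Sigma}, \tag{6}$$
and declare all of them final.

In a run that spells a word, $\alpha[n]$ ranges over the Parikh vectors of its prefixes. So the words spelled by good runs are exactly the executable words that reach $0$ and have length divisible by $4$. By Corollary 4.5 and Lemma 4.2, the place $p^*$ can hold four tokens iff the VAS can reach $0$. The net has no cyclic merge place.

For reachability, consider the integral run obtained by braking, extended as in Lemma 4.2(3). All margins vanish at $N$. Just before time $N+1$, each cell has its initial marking. The input place of each $d_e$, the input place of $\kappa_1$, each $p_j$ and $p^*$ hold one token, and all other places are empty.

The firings made at time $N+1$ therefore lead to a marking $\mu^*$ that does not depend on the word, and $\mu^*(p^*)=4$. This marking is reachable iff the VAS can reach $0$. □

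## 5. The covering problem is undecidable

A *two-counter machine* is a finite graph whose edges increment, decrement or test for zero one of two nonnegative counters $y_1,y_2$, both initially $0$. It is undecidable whether such a machine can reach a given halting state [19].

Introduce a third counter $x$, initially $0$. Replace each zero test of $y_j$ by a *block* with fresh internal states, consisting in this order of:

1. an entry edge without effect;
2. a loop whose *up* edge increments $x$ and $y_j$;
3. a *top* edge without effect;
4. a loop whose *down* edge decrements $x$ and $y_j$;
5. a *bottom* edge without effect.

Subdivide every self-loop into two edges, the second without effect. Represent the control states by components and add an idle action. This gives a VAS $(\Sigma,C,v_0)$.

Put $M_r=\lfloor r/4\rfloor$. A word $e_0\cdots e_{m-1}$ is *legal* if it is executable, it ends in the halting state, $4$ divides $m$, and $x,y_1,y_2\le M_r$ after each $e_r$. It is *honest* if $x=M_r$ at every top action $e_r$ and $x=0$ at every bottom action.

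**Lemma 5.1.** *If the machine can halt, there is a legal and honest word.*

**Proof.** Follow a halting computation, idling before an increment if $M_r$ is still too small. A block for $y_j$ is entered with $x=y_j=0$. Repeat its first loop while $x<M_r$. Each repetition takes two actions and increases $x$ by one, whereas $M_r$ increases only in every second repetition. So $x=M_r$ is reached. Take the top edge, return to $x=0$ by the second loop, and take the bottom edge. At the end, pad the word with idle actions. □

Signed margins can express legality. To check the blocks, we add to the selector two cells with gates, called *probes* and indexed by $i\in\{0,1\}$. The gate $g_i$ has one initial token and is fed by $a_{1-i}$. The gate $g_1$ is also fed by a transition with interval $[16,16]$ and no input place. Thus, for $n$ in round $r$,
$$g_i[n]=1+iM_r+a_{1-i}[n]. \tag{7}$$
Call the resulting net $\mathscr N$. Its only cyclic merge place is $g_1$.

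The gates are meant to hold $1+x$ and $1+M_r-x$ tokens. Braking one probe moves a token from the other probe's gate to its own. If that was the last token, the other probe stalls one step later. Accordingly, define the following sets of actions:

| Probe $i$ | $F_i$ (the probe should brake) | $Z_i$ (its gate should stop it) |
|---|---|---|
| $0$ | up and top actions | bottom actions |
| $1$ | down and bottom actions | top actions |

The *planned* counts of the probes are
$$\hat a_i[n]=n-\sum_{e\in F_i}\alpha_e[n]-\sum_{e\in Z_i}\gamma_e[n],\qquad \hat b_i[n]=\hat a_i[n]-\sum_{e\in F_i}\beta_e[n].$$
Suppose that the run spells $e_0\cdots e_{m-1}$. Then $\hat a_i$ stalls at $4r+2$ if $e_r\in F_i$, stalls at $4r+3$ if $e_r\in Z_i$, and grows by one at every other step. We put $\hat a_i[N+1]=\hat a_i[N]+1$.

We use the following signed margins:

- the components of (6);
- $\lfloor n/16\rfloor$ minus the component of (6) for $x$, and likewise for $y_1$ and $y_2$;
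- $1$ minus the component of (6) for the halting state, declared final;
- $a_i[n]-\hat a_i[n]$ for $i=0,1$, declared final;
- $b_i[n]-\hat b_i[n]$ for $i=0,1$.

The coefficients of the probes' transitions are nonnegative, as required. For a word of length divisible by $4$, the first three items say precisely that it is legal.

Consider round $r$ of a run that spells a legal word. Let $\xi_0,\xi_0'$ be the values of $x$ before and after $e_r$. Put $\xi_1=M_r-\xi_0$ and $\xi_1'=M_r-\xi_0'$. All four numbers are nonnegative. For $4r\le n\le4r+4$, define
$$D_i[n]=1+iM_r+\hat a_{1-i}[n]-\hat a_i[n].$$
Within the round, this is the planned content of $g_i$. The description of the planned stalls gives
$$D_i[n]=\begin{cases}
1+\xi_i & \text{if } n\le 4r+2,\\
\xi_i & \text{if } n=4r+3\text{ and }e_r\in Z_i,\\
2+\xi_i & \text{if } n=4r+3\text{ and }e_r\in Z_{1-i},\\
1+\xi_i' & \text{otherwise.}
\end{cases} \tag{8}$$

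Probe $i$ is *ahead at $n$* if $a_i[n]\ge\hat a_i[n+1]$. When no stall is planned at $n$, in particular when $4$ divides $n$, this means $a_i[n]>\hat a_i[n]$. In a good run, neither probe is ahead at $N$.

**Lemma 5.2.** *The following hold for every round $r<N/4$ of a good run.*

(1) *If both probes are ahead at $4r$, then both are ahead at $4r+4$.*

(2) *Suppose that probe $i$ is ahead at $4r$, that $e_r\notin Z_i$, and that $\xi_i,\xi_i'>0$. Then probe $i$ is ahead at $4r+4$. If $e_r\in Z_{1-i}$, so is the other probe.*

(3) *If $e_r\in Z_i$ and $\xi_i>0$, then probe $i$ is ahead at $4r+4$.*

**Proof.** Throughout we use $a_i\ge\hat a_i$ and $b_i\ge\hat b_i$ on $[0,N]$.

**Claim.** *Let $n$ lie in round $r$, and let probe $i$ be ahead at $4r$ and at $n$. If $D_i[n]\ge2$, or if the other probe is ahead at $n$, then probe $i$ is ahead at $n+1$.*

*Proof of the claim.* We show that each term of (4) is at least $\hat a_i[n+2]$. This is clear for $a_i[n]+1$.

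For $b_i[n]+2$, it is clear if $\hat b_i[n]=\hat a_i[n]$. Otherwise $e_r\in F_i$ and $n\in\{4r+1,4r+2\}$. If $n=4r+1$, then
$$b_i[n]+2\ge\hat a_i[n]+1=\hat a_i[n+2].$$
If $n=4r+2$, then (5) gives
$$b_i[n]+2\ge a_i[4r]+2\ge\hat a_i[4r]+3=\hat a_i[n+2].$$

For the gate, (7) gives $g_i[n]\ge\hat a_i[n]+D_i[n]$, which suffices if $D_i[n]\ge2$. If instead the other probe is ahead at $n$, then
$$g_i[n]\ge\hat a_i[n+1]+D_i[n+1].$$
By (8), either $D_i[n+1]\ge1$, or $D_i[n+1]=0$ and a stall is planned at $n+1$. Both cases give $g_i[n]\ge\hat a_i[n+2]$. This proves the claim.

Applying the claim four times to both probes proves (1). Under the hypotheses of (2), equation (8) gives $D_i\ge2$ throughout the round. So probe $i$ is ahead at each of $4r,\dots,4r+4$.

Finally, let $e_r\in Z_j$ and $n=4r+3$. Both $a_j[n]+1$ and $b_j[n]+2$ exceed $\hat a_j[n]=\hat a_j[n+1]$. By (7) and (8),
$$g_j[n]=\hat a_j[n]+\xi_j+\bigl(a_{1-j}[n]-\hat a_{1-j}[n]\bigr).$$
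Hence probe $j$ is ahead at $4r+4$ if $\xi_j>0$ or $a_{1-j}[n]>\hat a_{1-j}[n]$. The first alternative proves (3). The second completes (2), with $j=1-i$, because probe $i$ is ahead at $n$ and has no planned stall there. □

**Theorem 5.3.** *The covering problem for conflict-free time Petri nets is undecidable. More precisely, it is undecidable whether a given place can hold four tokens, even if the net is choice-free, all intervals are finite, there is exactly one cyclic merge place, and the given place never holds more than four tokens.*

**Proof.** By Corollary 4.5 and Lemma 4.2, it suffices to show two things: if the machine can halt, then $\mathscr N$ has an integral good run; and if $\mathscr N$ has any good run, then the machine can halt.

Suppose that the machine can halt. Take a legal and honest word, by Lemma 5.1. In round $r$, brake cell $e_r$ of the selector, and brake probe $i$ iff $e_r\in F_i$.

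As long as the probes follow their planned counts, $g_i[n]-a_i[n]=D_i[n]$ for $n$ in round $r$. By (8) and honesty, this number is $0$ when $n=4r+3$ and $e_r\in Z_i$, and positive otherwise. So the gates cause exactly the planned stalls at $4r+3$, and braking causes those at $4r+2$. By induction on $n$, we have $a_i=\hat a_i$ and $b_i=\hat b_i$ on $[0,N]$. The run is good.

Conversely, take a good run. It spells a legal word. We show that every block for $y_j$ is entered with $y_j=0$ and left with $x=0$. If not, consider the first visit to a block that violates this. It is entered with $x=0$.

*Case 1: $y_j>0$ on entry.* The difference $y_j-x$ is constant in the block. So $x<y_j\le M_r$ before and after each action $e_r$ of the visit, that is, $\xi_1,\xi_1'>0$. By Lemma 5.2(3), probe $1$ is ahead after the top action. By Lemma 5.2(2), it stays ahead, and both probes are ahead after the bottom action.

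*Case 2: $x>0$ at the bottom action.* By Lemma 5.2(3), probe $0$ is ahead after this action. Until the next top action, $x$ does not decrease and there is no bottom action. So probe $0$ stays ahead, by Lemma 5.2(2). If there is no further top action, it is ahead at $N$. Otherwise both probes are ahead after that top action.

Once both probes are ahead at the end of a round, they remain so by Lemma 5.2(1). In every case some probe is ahead at $N$, which is impossible in a good run.

Thus each block is entered with $y_j=0$ and leaves the counters unchanged. The word therefore describes a halting computation of the machine. □

**Corollary 5.4.** *No algorithm computes the maximal number of tokens of a given place of a conflict-free time Petri net, even when the place is known to be bounded.* □

## 6. Conclusions

For conflict-free time Petri nets, reachability is Ackermann-complete and covering is undecidable. The difference has a structural cause. A circuit never loses tokens, so an exact target marking bounds the contents of all circuits during the whole run, and then boundedly many zero tests suffice. A target that only has to be covered gives no such bound, and one circuit that gains tokens is enough to simulate a counter machine.

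Our decision procedure is proved for closed intervals and unit arc weights. We have not determined the exact complexity of the timed problems for 1-bounded conflict-free nets or for marked graphs. We also leave open whether boundedness is decidable in the presence of cyclic merge places.
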